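# A domain criterion for quadratic convergence of the SQP method in parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which domains the second order sufficient condition implies local q-quadratic convergence, in the maximum norm, of the SQP method for a heat equation with a controlled nonlinear boundary condition. The boundary has finite area and is Lipschitz off a closed null set, and the nonlinearity may depend on time and position. We prove that the $L_2$ and $L_\infty$ thresholds of the linear Robin problem must coincide. If the trace operator is compact, this condition is also sufficient. For dissipative nonlinearities we classify regularly varying cusps whose profile $\phi$ has a limit $\phi(z)/z^2$ in $[0,\infty]$. Among the profiles $z^\gamma|\log z|^\theta$, $\gamma>1$, the convergence theorem fails exactly for $\gamma=2$, $0\le\theta\le1$.

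**AMS subject classification.** 49M15, 49K40, 49K20, 35K20.

**Keywords.** Sequential quadratic programming, boundary control, Lipschitz stability, rough domain, cusp.

## 1 Introduction

Our subject is the influence of the domain on the SQP method for the following problem.

(P) Minimize
$$J(u)=\frac12\int_0^T\!\!\int_\Gamma\{(w-q)^2+\lambda u^2\}\,dS\,dt \tag{1.1}$$
subject to
$$w_t=\Delta w-w\ \text{ in }\Omega,\qquad w(0)=0,\qquad \partial_nw=b(t,\xi,w)+u\ \text{ on }\Gamma \tag{1.2}$$
and
$$|u(t,\xi)|\le1. \tag{1.3}$$
Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with boundary $\Gamma$, the numbers $\lambda,T$ are positive, and $q$ is bounded.

Building on Alt [1], Tröltzsch [15] proved that a second order condition (SSC) implies local quadratic convergence if $\Gamma$ is of class $C^\infty$ and $b=b(w)$. Since (SSC) is an inequality in $L_2$, the central step is to pass from $L_2$ to $L_\infty$. This is done by bootstrapping: each application of the solution operator raises the order of integrability.

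Later work weakens the second order condition and admits other equations; see Tröltzsch [16], Hoppe and Neitzel [7], and Casas and Mateos [3], [4]. Lipschitz domains are covered in [4]. The abstract theorem of [3] includes a finite chain of integrability gains among its hypotheses.

We keep (SSC) and determine how far the assumption on the domain can be relaxed. The answer involves two numbers $0\le\sigma_\infty\le\sigma_2\le\infty$, defined in section 2. They measure up to which $\sigma$ the boundary condition $\partial_nw=\sigma w$ admits a bounded positive supersolution and an energy estimate, respectively. The trace operator is compact exactly if $\sigma_2=\infty$. We prove the following.

- If $\sigma_\infty=\infty$, then (SSC) implies local q-quadratic convergence in $L_\infty$.
- If $\sigma_\infty<\sigma_2$, there are data satisfying (SSC) for which the SQP step is discontinuous in $L_\infty$ at the solution. Together with the first statement, this settles the question for all domains with compact trace in our class.
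- Let $\Gamma$ be smooth except for a cusp $|\xi'|<\phi(z)$, where $z\phi'/\phi$ has a limit in $(1,\infty)$ and $\phi/z^2$ has a limit in $[0,\infty]$. Then the convergence theorem holds for all dissipative $b$ if and only if
$$\int_0\frac{z\,dz}{\phi(z)}<\infty\qquad\text{or}\qquad \frac{\phi(z)}{z^2}\to0 .$$

As a cusp becomes sharper, the theorem is therefore first lost and then regained. It holds on domains where the solution operator gains no integrability, and it fails on some domains with compact trace. The counterexample uses the dependence of $b$ on $(t,\xi)$. It concerns a single step and makes no assertion about the later iterates.

Several tools come from the linear theory. The use of Maz'ya's inequality [11] for Robin problems on rough domains follows Daners [6]. The order two is known to be critical for traces and for the Steklov spectrum on cusps, see [9, Remark 1.4] and [12], and for the positivity problem of Bass, Burdzy and Chen [2]. For sharp cusps we adapt the exponential weights of Combes and Thomas [5]. The guiding idea there is that of Sturm [14], who derived independence of $L_\rho$-spectra of $\rho$ from subexponential volume growth.

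Throughout, $\Gamma$ has finite $(n-1)$-dimensional Hausdorff measure. Outside a closed subset $\Gamma_s\subset\Gamma$ of measure zero, $\Omega$ lies locally on one side of a Lipschitz graph. The function $b$ is measurable in $(t,\xi)$ and of class $C^2$ in $w$. On bounded sets of $w$, the functions $b,b',b''$ are bounded and Lipschitz in $w$, uniformly in $(t,\xi)$. We suppress the arguments $(t,\xi)$. We call $b$ *dissipative* if $b'\le-\beta_0$ for some $\beta_0>0$.

## 2 Boundary operators on rough domains

Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. We write $L_\rho=L_\rho(\Sigma)$, with norm $\|\cdot\|_\rho$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L_2$. Functions in $H^1(\Omega)$ have traces on $\Gamma\setminus\Gamma_s$. Let $V$ be the Hilbert space of those whose trace is square integrable, and set
$$\|f\|_V^2=\|f\|_{H^1(\Omega)}^2+\|f\|^2_{L_2(\Gamma)},\qquad |||f|||^2=\operatorname*{ess\,sup}_t\|f(t)\|^2_{L_2(\Omega)}+\int_0^T\|f(t)\|_V^2\,dt .$$
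By truncation, bounded functions are dense in $V$.

Since $\Gamma_s$ is a compact null set, it can be removed by cut-off functions whose gradients tend to zero in $L_1(\mathbb R^n)$. Hence Green's formula holds for a function smooth near $\overline\Omega$ and a test function in $V$. For the same reason, if $f\in V$ is bounded, the zero extension of $f^2$ has total variation at most $\|f\|_V^2$. The Sobolev inequality in $BV$ then gives Maz'ya's embedding $V\subset L_{2n/(n-1)}(\Omega)$. Consequently $V\subset L_2(\Omega)$ is compact, and interpolation yields
$$\|f\|_{L_r(Q)}\le c\,|||f|||,\qquad r:=2+2/n. \tag{2.1}$$

We use Stampacchia's lemma [8, Lemma II.B.1] in the following form.

**Lemma 2.1** *Let $\rho>2$, and let $a\ge0$ be nonincreasing with $(k'-k)^2a(k')^{2/\rho}\le M^2a(k)$ for $k'>k\ge k_0$. Then $a(k)=0$ for $k>k_0+c_\rho M a(k_0)^{1/2-1/\rho}$.*

Let $\sigma_2$ be the supremum of all $\sigma\ge0$ for which there is $\mu\ge1$ with
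$$\sigma\int_\Gamma f^2\le\int_\Omega(|\nabla f|^2+\mu f^2)\qquad\forall f\in V. \tag{2.2}$$
Let $\sigma_\infty$ be the supremum of all $\sigma\ge0$ for which there are $\mu\ge1$ and a bounded function $W\in V$, $W\ge1$, with
$$\sigma\int_\Gamma Wf\le\int_\Omega(\nabla W\cdot\nabla f+\mu Wf)\qquad\forall f\in V,\ f\ge0. \tag{2.3}$$
This is the weak form of $-\Delta W+\mu W\ge0$, $\partial_nW\ge\sigma W$.

**Lemma 2.2** *We have $\sigma_\infty\le\sigma_2$. The trace maps $H^1(\Omega)$ compactly into $L_2(\Gamma)$ if and only if $\sigma_2=\infty$. If it maps $H^1(\Omega)$ continuously into $L_\rho(\Gamma)$ for some $\rho>2$, as on Lipschitz domains, then $\sigma_\infty=\infty$.*

**Proof.** For bounded $f$, insert $f^2/W$ in (2.3). Since $\nabla W\cdot\nabla(f^2/W)\le|\nabla f|^2$, we obtain (2.2).

If $\sigma_2=\infty$, truncation shows $V=H^1(\Omega)$, and the trace is compact by (2.2) and the compactness of $V\subset L_2(\Omega)$. The converse is Ehrling's lemma.

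For the last claim, let $F_\mu\ge0$ solve $-\Delta F+\mu F=0$, $\partial_nF=1$. The energy identity gives $F_\mu\rightharpoonup0$ in $V$ as $\mu\to\infty$, so $\int_\Gamma F_\mu\to0$. Testing with $(F_\mu-k)_+$ shows that $a(k)=|\Gamma\cap\{F_\mu>k\}|$ satisfies Lemma 2.1 for $k>0$, with $M$ independent of $\mu$. Hence $\sup F_\mu\to0$. For large $\mu$, the function $W=1+2\sigma F_\mu$ satisfies (2.3). □

Consider now the linear problem
$$w_t-\Delta w+w=0,\qquad w(0)=0,\qquad \partial_nw+\beta w=g, \tag{2.4}$$
where $\beta\in L_\infty$, $|\beta|\le L$, and either $\beta\ge1/L$ or $\sigma_2=\infty$. By Lions' theorem, each $g\in L_2$ determines a unique weak solution in $L_2(0,T;V)\cap H^1(0,T;V')$, and $|||w|||\le c\|g\|_2$. We write $K_\beta g$, or $Kg$, for its trace.

The adjoint $K^*$ is the solution operator of the backward problem. All our estimates depend on $\beta$ only through $L$, so by time reversal they also hold for $K^*$. Moreover,
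$$K_\beta-K_{\tilde\beta}=K_\beta(\tilde\beta-\beta)K_{\tilde\beta}. \tag{2.5}$$

Testing with positive parts gives the comparison principle. If $\beta\ge1/L$, it yields $|w|\le L\|g\|_\infty$. If (2.3) holds with $\sigma>L$, it yields
$$|w|\le\frac{e^{\mu t}W}{\sigma-L}\,\|g\|_W,\qquad \|g\|_W:=\|g/W\|_\infty . \tag{2.6}$$

We say that $\Omega$ is a *cusp domain with profile $\phi$* if $\Gamma\setminus\{0\}$ is of class $C^\infty$ and, near the origin, $\Omega$ coincides with
$$\{(\xi',z)\in\mathbb R^{n-1}\times\mathbb R:\ z>0,\ |\xi'|<\phi(z)\}.$$
Here $\phi>0$ is smooth for $z>0$, and $\phi,\phi'\to0$ as $z\to0$. We fix a small $z_1>0$ and extend the coordinate $z$ from the part $0<z\le z_1$ of the cusp to the rest of $\Omega$ by the value $z_1$.

## 3 Optimality conditions and the SQP step

We denote by $x$ the trace of the state. The adjoint state $p$ solves $-p_t-\Delta p+p=0$, $p(T)=0$, and is also identified with its trace. A triplet $(x_0,u_0,p_0)\in L_\infty^3$ is *stationary* if $x_0$ is a state for $u_0$ and
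$$\partial_np_0=b'(x_0)p_0-\lambda^{-1}(x_0-q),\qquad u_0=P_{[-1,1]}(p_0). \tag{3.1}$$
The multiplier of [15] is $y=-\lambda\,\partial_np$.

Let $b$ be dissipative or $\sigma_2=\infty$. To a pair $(x,p)\in L_\infty^2$ we assign
$$\beta=-b'(x),\qquad h=\lambda^{-1}-b''(x)p,\qquad K=K_\beta,\qquad H=K^*hK. \tag{3.2}$$
The second order condition of [15] says that, at $(x_0,p_0)$,

(SSC) $\qquad\|v\|_2^2+\langle Hv,v\rangle\ge\delta\|v\|_2^2\quad\forall v\in L_2$, with some $\delta>0$.

One SQP step from $(x,p)$ minimizes
$$\tfrac12\|\bar x-q\|_2^2+\tfrac\lambda2\|\bar u\|_2^2-\tfrac\lambda2\langle b''(x)p,(\bar x-x)^2\rangle$$
subject to $|\bar u|\le1$ and $\bar x=K(b(x)-b'(x)x+\bar u)$. The previous control does not enter. By (2.5), (SSC) persists with $\delta/2$ in an $L_\infty$-neighbourhood of $(x_0,p_0)$. There the step has a unique solution. Together with the new adjoint state it is characterized by
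$$\bar p=K^*\big(b''(x)p(\bar x-x)-\lambda^{-1}(\bar x-q)\big),\qquad \bar u=P_{[-1,1]}(\bar p).$$

Write $X=x-x_0$, $Y=p-p_0$, and likewise $\bar X,\bar U,\bar Y$ for the new errors. Subtraction gives
$$\bar X=K(\bar U+R_1),\qquad \bar Y=K^*(R_2-h\bar X), \tag{3.3}$$
where
$$R_1=b(x)-b(x_0)-b'(x)X,\qquad R_2=\big(b'(x)-b'(x_0)-b''(x)X\big)p_0-b''(x)XY .$$
Since the projection is monotone and nonexpansive, we obtain
$$\bar Y=d-H\bar U,\qquad \bar U^2\le\bar U\bar Y,\qquad\text{where } d=K^*R_2-HR_1. \tag{3.4}$$

The estimate in question is
$$\|\bar X\|_\infty+\|\bar U\|_\infty+\|\bar Y\|_\infty\le\nu\,(\|X\|_\infty+\|Y\|_\infty)^2 \tag{3.5}$$
for all $(x,p)$ near $(x_0,p_0)$. On a smooth domain it implies Theorem 6.1 of [15], because $y\mapsto p$ is bounded from $L_\rho$ to $L_\infty$ for $\rho>n+1$.

We say that $\Omega$ has *property* (QC) if, for all $T,\lambda,q$ and all dissipative $b$, an estimate (3.5) holds at every stationary triplet satisfying (SSC).

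## 4 Right hand side perturbations, Lipschitz estimate without bootstrapping

We estimate the solutions of (3.4) in two situations:

**(A)** $\sigma_\infty=\infty$;

**(B)** $\Omega$ is a cusp domain with $(\sqrt\phi)'\to0$ as $z\to0$, and $\beta\ge1/L$.

In case (A), a change of norm makes $K$ small up to a term controlled in $L_2$.

**Lemma 4.1** *Assume (A), and let $W$ satisfy (2.3) with $\sigma>L$. Then*
$$\|Kg\|_W\le\frac{2}{\sigma-L}\|g\|_W+c\,\|g\|_2\qquad\forall g\in L_\infty .$$

**Proof.** Let $|g|\le W$, let $w$ solve (2.4), and take $k\ge k_0:=1/(\sigma-L)$. Insert $f=(w-kW)_+$ in (2.4) and in (2.3). As $g\le k(\sigma+\beta)W$, we obtain
$$\frac12\frac d{dt}\int_\Omega f^2+\int_\Omega|\nabla f|^2+\int_\Gamma\beta f^2\le k\mu\int_\Omega Wf .$$
By (2.6), $f=0$ for $k\ge k_0e^{\mu T}$. Hence $\sigma_2=\infty$ and Gronwall's lemma give $|||f|||^2\le c\,a(k)$, where $a(k)=|Q\cap\{w>kW\}|$ and $c$ is independent of $k$.

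By (2.1) and $W\ge1$, Lemma 2.1 applies with $\rho=r$. Since $a(k_0)\le c\|g\|_2^2$,
$$w/W\le k_0+c\|g\|_2^{1-2/r}\le2k_0+c'\|g\|_2 .$$
The same holds for $-w$. □

Case (B) requires localization in space and time. Put $\ell=\sqrt{\phi(z)}$. On a ball $B\subset\mathbb R^{n-1}$ of radius $R$ we have
$$\int_Bf^2\le c\Big(R\int_{\partial B}f^2+R^2\int_B|\nabla f|^2\Big).$$
Applied to the cross sections of the cusp, this gives
$$\int_\Omega\ell^{-2}f^2\le c\|f\|_V^2 . \tag{4.1}$$

We use the coordinate $s=\int_z^{z_1}dz/\ell\in[0,\infty)$ and regard $\ell$ as a function of $s$. Then $|\nabla s|\le1/\ell$ and $|d\log\ell/ds|=|(\sqrt\phi)'|\to0$ as $s\to\infty$. Thus for every $\varepsilon>0$ there is $c_\varepsilon\ge1$ with
$$\ell(s)\le c_\varepsilon e^{\varepsilon|s-s'|}\ell(s')\qquad\forall s,s'\ge0. \tag{4.2}$$

For $\pi=(t_0,s_0)\in[0,T]\times[0,\infty)$ put
$$\ell_0=\ell(s_0),\qquad m_\pi=\ell_0^{2n-1},\qquad Q^j_\pi=\{|s-s_0|\le j,\ |t-t_0|\le j\ell_0^2\}\subset\overline Q .$$
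Let $\mathfrak m$ be the measure $dS\,dt+\ell^{-2}d\xi\,dt$ on $\overline Q$. If $f$ vanishes outside $Q_\pi^2$, then
$$\Big(m_\pi^{-1}\int|f|^rd\mathfrak m\Big)^{2/r}\le c\,m_\pi^{-1}|||f|||^2, \tag{4.3}$$
with $c$ independent of $\pi$.

To see this, recall that on a fixed Lipschitz cylinder the space $L_\infty(L_2)\cap L_2(H^1)$ embeds into $L_r$ of the cylinder and of its lateral boundary [10, Ch. II, §3]. This covers $s_0\le3$. For $s_0>3$, pass to the variables
$$\big((t-t_0)/\ell_0^2,\ \xi'/\phi(z),\ s-s_0\big),$$
which map $Q_\pi^2$ into a fixed cylinder. By (4.2), $\ell$ is comparable to $\ell_0$ on $Q^2_\pi$. Each of the measures $d\xi$, $dS\,dt$, $\ell^{-2}d\xi\,dt$ is comparable to $m_\pi$ times its counterpart on the fixed cylinder. The new spatial gradient is bounded by $c\ell_0|\nabla f|$. This proves (4.3).

**Lemma 4.2** *Assume (B). For every sufficiently small $\kappa>0$ there are positive Lipschitz functions $\omega_\pi$ on $\overline Q$ such that*
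$$\omega_\pi\ge e^{-1}\ \text{ on }Q_\pi^1,\qquad \|\omega_\pi\|_2^2\le c(\kappa)\,m_\pi, \tag{4.4}$$
*and, for the solution $w$ of (2.4),*
$$|||\omega_\pi w|||\le c\|\omega_\pi g\|_2,\qquad \|\omega_\pi^{\pm1}K\omega_\pi^{\mp1}-K\|_{L_2\to L_2}\le c\kappa . \tag{4.5}$$
*The constants are independent of $\pi$, and those in (4.5) are independent of $\kappa$.*

**Proof.** Let $\kappa\le1$ and $\varepsilon=\kappa/(2n-1)$. Define
$$\tau=\frac1{2\varepsilon}\log\Big(1+\frac{2\varepsilon|t-t_0|}{c_\varepsilon^2\ell_0^2}\Big),\qquad D=\max(|s-s_0|,\tau),\qquad \omega_\pi=\max(e^{-\kappa D},m_\pi^{1/2}).$$
The function $\omega_\pi$ is constant near the tip, hence Lipschitz. On $Q_\pi^1$ we have $D\le1$.

For $j\ge1$, the set $\Sigma\cap\{D\le j\}$ lies in a product of a time interval and a part of $\Gamma$. The interval has length at most $c(\kappa)\ell_0^2e^{2\varepsilon j}$. By (4.2), the part of $\Gamma$ has area at most $c(\kappa)\,j\,(\ell_0e^{\varepsilon j})^{2n-3}$. This bound includes the part $s=0$ if $s_0\le j$. Hence
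$$|\Sigma\cap\{D\le j\}|\le c(\kappa)\,j\,e^{\kappa j}m_\pi .$$
Summation against $e^{-2\kappa(j-1)}$ proves (4.4).

Where $\tau\ge|s-s_0|$, inequality (4.2) gives $|\tau_t|=(c_\varepsilon\ell_0e^{\varepsilon\tau})^{-2}\le\ell^{-2}$. Thus $\psi=\pm\log\omega_\pi$ satisfies
$$|\psi_t|\le\kappa\ell^{-2},\qquad|\nabla\psi|\le\kappa\ell^{-1}.$$
The function $\tilde w=e^\psi w$ solves (2.4) with boundary datum $e^\psi g$ and the additional right hand side
$$f\mapsto\int_\Omega\big\{(\psi_t+|\nabla\psi|^2)\tilde wf+\tilde w\,\nabla\psi\cdot\nabla f-f\,\nabla\psi\cdot\nabla\tilde w\big\}.$$
By (4.1), this functional has norm at most $c\kappa\|\tilde w\|_V$ in $V'$. For small $\kappa$ it is absorbed in the energy estimate, so $|||\tilde w|||\le c\|e^\psi g\|_2$. Subtracting the solution without the additional term gives $\|\tilde w-K(e^\psi g)\|_2\le c\kappa\|e^\psi g\|_2$. □

For fixed $\kappa$ we set $[g]=\sup_\pi m_\pi^{-1/2}\|\omega_\pi g\|_2$.

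**Lemma 4.3** *Assume (B). For every $\vartheta>0$,*
$$\|Kg\|_\infty\le\vartheta\|g\|_\infty+c(\vartheta)[g]\qquad\forall g\in L_\infty .$$

**Proof.** Let $|g|\le1$, so that $|w|\le L$. For $k>0$ put
$$a(k)=\sup_\pi\ m_\pi^{-1}\,\mathfrak m(Q_\pi^1\cap\{w>k\}).$$
From (4.1), (4.4) and (4.5) we get $a(k)\le ck^{-2}[g]^2$.

Choose a Lipschitz function $0\le\zeta\le1$ which equals $1$ on $Q_\pi^1$, vanishes outside $Q_\pi^2$, and satisfies $|\zeta_t|+|\nabla\zeta|^2\le c\ell^{-2}$. Testing (2.4) with $\zeta^2(w-k)_+$ gives
$$|||\zeta(w-k)_+|||^2\le c\int_Q(|\zeta_t|+|\nabla\zeta|^2)(w-k)_+^2+c\int_\Sigma\zeta^2(w-k)_+\le c\,\mathfrak m(Q_\pi^2\cap\{w>k\}).$$
By (4.2), $Q_\pi^2$ is covered by a bounded number of sets $Q^1_{\pi'}$ with $m_{\pi'}\le cm_\pi$. So the right hand side is at most $c\,m_\pi a(k)$.

Apply (4.3) and take the supremum over $\pi$. This gives $(k'-k)^2a(k')^{2/r}\le c\,a(k)$ for $k'>k$. Lemma 2.1 yields $w\le k+c([g]/k)^{1-2/r}$. We take $k=\vartheta/2$, use Young's inequality, and repeat the argument for $-w$. □

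**Theorem 4.4** *Assume (A) or (B). Let $|\beta|,|h|\le L$, and let $H=K^*hK$ satisfy the inequality in (SSC). If $U,Y,d\in L_\infty$ satisfy $Y=d-HU$ and $U^2\le UY$, then*
$$\|U\|_\infty\le\|Y\|_\infty\le c\,\|d\|_\infty,$$
*where $c$ depends only on $\Omega,T,L,\delta$.*

**Proof.** The inequality $U^2\le UY$ implies $|U|\le|Y|$.

(A) We have $\|U\|_2^2\le\langle U,d\rangle-\langle U,HU\rangle$, so $\delta\|U\|_2\le\|d\|_2$. Choose $\sigma>L$ with $4L(\sigma-L)^{-2}\le1/2$. Lemma 4.1, applied to $K$ and to $K^*$, gives
$$\|Y\|_W\le\|d\|_W+\tfrac12\|U\|_W+c\|U\|_2 .$$
The claim follows, since $\|\cdot\|_W$ is equivalent to $\|\cdot\|_\infty$.

(B) Note that $\omega_\pi K^*\omega_\pi^{-1}=(\omega_\pi^{-1}K\omega_\pi)^*$. By (4.5) we can therefore fix $\kappa$ such that $\|\omega_\pi H\omega_\pi^{-1}-H\|_{L_2\to L_2}\le\delta/2$ for all $\pi$. For $v=\omega_\pi U$ we find
$$\|v\|_2^2\le\langle v,\omega_\pi Y\rangle\le\langle v,\omega_\pi d\rangle-\langle v,Hv\rangle+\tfrac\delta2\|v\|_2^2 .$$
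Thus $\frac\delta2\|v\|_2\le\|\omega_\pi d\|_2$, and (4.4) gives $[U]\le c\|d\|_\infty$. Lemma 4.3 with $\vartheta=1/(2L^2)$ now shows
$$\|Y\|_\infty\le\|d\|_\infty+L^2\|KU\|_\infty\le\tfrac12\|Y\|_\infty+c\|d\|_\infty .\qquad\square$$

## 5 Discontinuity of the SQP step

In this section $\sigma_\infty<\sigma_2$. Fix $\sigma_\infty<\sigma<\sigma'<\sigma_2$, and let (2.2) hold for $\sigma'$ with the constant $\mu$. For bounded $f$ and $y$, the problem
$$-\Delta Z+\mu Z=f\ \text{ in }\Omega,\qquad\partial_nZ+Z=y\ \text{ on }\Gamma \tag{5.1}$$
has a unique solution in $V$, and this solution is bounded. We write its trace as $Gy+Nf$.

**Lemma 5.1** *The operator $N:L_\infty(\Omega)\to L_\infty(\Gamma)$ is compact. There is $\sigma_*\in[0,\sigma]$ such that the range of $I-(1+\sigma_*)G$ in $L_\infty(\Gamma)$ is not closed.*

**Proof.** Let $y=0$ and $|f|\le1$. Testing with $(\pm Z-k)_+$, and using Maz'ya's embedding and Lemma 2.1, we find
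$$\|Z\|_{L_\infty(\Omega)}\le k+c\big(\|Z\|_{L_2(\Omega)}/k\big)^{1-2/r}\qquad\forall k>0 .$$
The map $f\mapsto Z$ is compact into $L_2(\Omega)$. Applying the last estimate to differences, we see that it is compact into $L_\infty(\Omega)$. Hence $N$ is compact.

The operator $G$ is positive. Its norm is at most $1$ in $L_\infty(\Gamma)$ and, by (2.2), at most $1/(1+\sigma')$ in $L_2(\Gamma)$. Let $r_G$ be its spectral radius in $L_\infty(\Gamma)$.

Suppose that $(1+\sigma)r_G<1$. Then the Neumann series gives a bounded $y\ge0$ with $y=(1+\sigma)Gy+\sigma$. Let $Z$ solve (5.1) with this $y$ and $f=0$. The function $W=1+Z$ satisfies $\partial_nW=\sigma W$ and $-\Delta W+\mu W=\mu$. This contradicts $\sigma>\sigma_\infty$.

Hence $r_G=1/(1+\sigma_*)$ with $\sigma_*\in[0,\sigma]$. The spectral radius of a positive operator on a Banach lattice belongs to the spectrum [13, V.4.1]. Being a boundary point of the spectrum, it is an approximate eigenvalue. So $I-(1+\sigma_*)G$ is not bounded below on $L_\infty(\Gamma)$. It is injective, since it is invertible on $L_2(\Gamma)$. Therefore its range is not closed. □

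For $t_1\in(0,T)$ put $\Sigma_1=(0,t_1)\times\Gamma$.

**Lemma 5.2** *Let $\beta,h\in L_\infty$, with $\beta$ bounded below by a positive number. Assume that on $\Sigma_1$ the coefficient $\beta$ equals a constant $\beta_1$ and $h=-(\sigma_*+\beta_1)^2$. If $I+H$ is invertible in $L_2$, there is $g\in L_\infty(\Gamma)$ such that $(I+H)^{-1}H(1_{\Sigma_1}g)$ is unbounded.*

**Proof.** Put $Y=-(I+H)^{-1}H(1_{\Sigma_1}g)$ and $X=K(Y+1_{\Sigma_1}g)$, so that $Y=-K^*hX$. We use the same letters for the forward and backward solutions in $Q$.

Suppose that $Y\in L_\infty$ for every $g\in L_\infty(\Gamma)$. By the closed graph theorem and the comparison principle, $g\mapsto(X,Y)$ is then bounded into $L_\infty(Q)^2$.

Let $m=\sigma_*+\beta_1$, take $\zeta\in C_c^\infty(0,t_1)$ with $\int\zeta=1$, and set
$$Z=\int_0^{t_1}\zeta\,(mX+Y)\,dt .$$
On $\Sigma_1$ we have $\partial_nX+\beta_1X=Y+g$ and $\partial_nY+\beta_1Y=m^2X$. Hence $\partial_nZ+\beta_1Z=m(Z+g)$. Integrating by parts in $t$, we see that $Z$ solves (5.1) with
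$$y=(1+\sigma_*)Z+mg,\qquad f=(\mu-1)Z+\int_0^{t_1}\zeta'\,(mX-Y)\,dt .$$
Since $Z=Gy+Nf$ on $\Gamma$,
$$(I-(1+\sigma_*)G)\,y=mg+(1+\sigma_*)Nf .$$
As a function of $g$, the right hand side is $m$ times the identity plus a compact operator. So the range of $I-(1+\sigma_*)G$ contains a closed subspace of finite codimension. It is therefore closed, contrary to Lemma 5.1. □

**Theorem 5.3** *Let $\sigma_\infty<\sigma_2$, and let $T,\lambda>0$ be arbitrary. Put $q=\lambda/2$. There is a dissipative $b$, of class $C^\infty$ in $w$, with the following properties.*

*(i) Problem (P) has a unique optimal control $u_0$. It satisfies $0\le u_0\le1/2$ and belongs to a stationary triplet $(x_0,u_0,p_0)$ with (SSC).*

*(ii) For all large $j$, the SQP step from $(x_0+2^{-j}p_0,\ p_0)$ has a unique solution, and*
$$\|\bar u-u_0\|_\infty\ge\tfrac12,\qquad\|\bar x-x_0\|_\infty\ge c>0,$$
*with $c$ independent of $j$.*

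**Proof.** *Step 1: preparations.* Let $K_1$ be the operator for $\beta\equiv1$. Multiply (2.4) by $e^{-2\mu t}w$ and use (2.2). This gives
$$(1+\sigma')\|K_1v\|_{L_2(\Sigma_1)}\le e^{\mu t_1}\|v\|_2 .$$
We fix $t_1\le T/2$ so small that, with some $\vartheta<1$,
$$(1+\sigma_*)\|K_1v\|_{L_2(\Sigma_1)}\le\vartheta\|v\|_2\qquad\forall v\in L_2. \tag{5.2}$$

Set $x_0=0$ and $u_0=p_0=\frac12K_1^*1$. Then $0\le p_0\le1/2$. Moreover, $p_0$ is bounded away from zero on $\Sigma_1$. Indeed, take $\xi_*\notin\overline\Omega$ and
$$E=e^{t-T}(T-t)^{-n/2}\exp\Big(-\frac{|\xi-\xi_*|^2}{4(T-t)}\Big).$$
This is a backward solution, smooth on $\overline Q$, with $E(T)=0$. Hence $E=K_1^*(\partial_nE+E)\le cp_0$ on $\Sigma$, and $E$ has a positive lower bound for $t\le T/2$.

*Step 2: the nonlinearity.* Let $B$ be the local solution of
$$B''=(\sigma_*-B')^2+\lambda^{-1},\qquad B(0)=0,\quad B'(0)=-1 .$$
Take $\eta\in C_c^\infty(2/3,4/3)$ equal to $1$ near $1$, and $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, with $0\le\chi\le1$. We define $b(w)=-p_0-w+\varrho(w)$, where $\varrho=0$ off $\Sigma_1$ and
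$$\varrho(w)=\chi\Big(\frac w{w_*}\Big)\Big\{p_0B\Big(\frac w{p_0}\Big)+w+\sum_{j\ge1}e^{-j^2}g_j(\xi)\,\eta\Big(\frac{2^jw}{p_0}\Big)\Big\}\quad\text{on }\Sigma_1 .$$
The functions $g_j$, with $|g_j|\le1$, will be chosen in Step 4.

The terms of the sum have disjoint supports in $w$. The sum is smooth in $w$ and vanishes to infinite order at $w=0$, uniformly in the choice of the $g_j$. For small $w_*$ we therefore have
$$|\varrho'|\le cw_*,\qquad 2p_0\varrho(w)\le\big((1+\sigma_*)^2+\lambda^{-1}+cw_*\big)w^2, \tag{5.3}$$
with $c$ independent of $w_*$ and of the $g_j$. In particular, $b$ is dissipative.

*Step 3: proof of (i).* Since $b(0)=-u_0$, $b'(0)=-1$ and $q=\lambda/2$, the triplet is stationary. At this triplet, $h=-(1+\sigma_*)^2$ on $\Sigma_1$ and $h=\lambda^{-1}$ elsewhere. Thus (5.2) gives (SSC) with $\delta=1-\vartheta^2$.

For an admissible control $u=u_0+U$, the state is the unique solution of $x=K_1(U+\varrho(x))$. Using $\frac12\langle1,x\rangle=\langle p_0,U+\varrho(x)\rangle$ and (5.3), we obtain
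$$\frac2\lambda\big(J(u)-J(u_0)\big)=\|U\|_2^2+\lambda^{-1}\|x\|_2^2-2\langle p_0,\varrho(x)\rangle\ge\|U\|_2^2-\big((1+\sigma_*)^2+cw_*\big)\|x\|_{L_2(\Sigma_1)}^2 .$$
By (5.2) and (5.3), $(1+\sigma_*-cw_*)\|x\|_{L_2(\Sigma_1)}\le\vartheta\|U\|_2$. If $w_*$ is fixed small enough, the right hand side above is at least $\frac\delta2\|U\|_2^2$. This proves (i).

*Step 4: proof of (ii).* Let $(x,p)=(2^{-j}p_0,p_0)$ with $j$ large. On $\Sigma_1$, the coefficients (3.2) are the constants
$$\beta=-B'(2^{-j}),\qquad h=\lambda^{-1}-B''(2^{-j})=-(\sigma_*+\beta)^2 .$$
The operator $I+H$ is coercive for large $j$. Hence the step is well defined and Lemma 5.2 applies.

Neither $K$, $H$ nor $R_2$ depends on the functions $g_i$. The remainder $R_1$ depends on them only through the additive term $e^{-j^2}1_{\Sigma_1}g_j$. Let $g$ be given by Lemma 5.2 and normalized by $|g|\le1$. For at least one of the choices $g_j=0$ and $g_j=g$, the function
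$$(I+H)^{-1}(K^*R_2-HR_1) \tag{5.4}$$
is unbounded. We make this choice, and set $g_j=0$ for the finitely many remaining $j$.

Suppose that $\|\bar u-u_0\|_\infty<1/2$. Then $|\bar u|<1$, so $\bar u=\bar p$ and $\bar U=\bar Y$. By (3.4), the bounded function $\bar U$ would equal (5.4), which is impossible. Finally, (3.3) gives
$$\tfrac12\le\|\bar Y\|_\infty\le c\,(\|\bar X\|_\infty+4^{-j}),$$
and the second inequality in (ii) follows. □

## 6 The thresholds of a cusp

Let $\Omega$ be a cusp domain whose profile satisfies
$$\frac{z\phi'(z)}{\phi(z)}\to\gamma\in(1,\infty),\qquad\frac{\phi(z)}{z^2}\to\alpha\in[0,\infty]\qquad(z\to0). \tag{6.1}$$
Put $I_\phi=\int_0^{z_1}z\,dz/\phi(z)$. Note that $I_\phi<\infty$ forces $\alpha=\infty$.

**Lemma 6.1**

*(i) If $\alpha=0$, then $\sigma_\infty=\sigma_2=0$.*

*(ii) If $\alpha>0$, then $\sigma_2>0$. If $\alpha=\infty$, then $\sigma_2=\infty$.*

*(iii) If $I_\phi<\infty$, then $\sigma_\infty=\infty$.*

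*(iv) If $\alpha>0$ and $I_\phi=\infty$, then $\sigma_\infty=0$.*

**Proof.** By (6.1), $\phi(tz)/\phi(z)\to t^\gamma$ locally uniformly in $t>0$. Let $f_\varepsilon=\min(1,(2-z/\varepsilon)_+)$. Then $\int_\Gamma f_\varepsilon^2$ is comparable to $\varepsilon\phi(\varepsilon)^{n-2}$, and
$$\|f_\varepsilon\|_{H^1(\Omega)}^2\le c\,\frac{\phi(\varepsilon)}{\varepsilon^2}\int_\Gamma f_\varepsilon^2 . \tag{6.2}$$
This proves (i).

From now on $\alpha>0$. We construct two comparison functions. Choose $0\le\eta\in C_c^\infty(0,1)$ with $\int\eta(t)e^{(\gamma-1)t}dt=1$, and set
$$v(z)=\int_0^1\eta(t)\,\frac{ze^{-t}}{\phi(ze^{-t})}\,dt .$$
Moving the derivatives onto $\eta$, we find $\frac{\phi}{z}(z\partial_z)^jv\to(1-\gamma)^j$ for all $j\ge0$. Let $\Phi'=-v$, and define
$$A_\pm=-v'\pm\frac v{2z},\qquad F_\pm=\Phi(z)-\frac{|\xi'|^2}{2(n-1)}A_\pm(z).$$
Then $\phi A_\pm\to\gamma-1\pm\frac12$, while $z\phi A_\pm'$ and $z^2\phi A_\pm''$ are bounded.

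The outward normal is proportional to $(\xi'/|\xi'|,-\phi')$, and $\phi/z\to0$. Hence, as $z\to0$,
$$\phi\,\Delta F_\pm\to\mp\frac12,\qquad\partial_nF_\pm\to\gamma-\frac{\gamma-1\pm\frac12}{n-1}\ge\frac12,\qquad|\nabla F_\pm|\le\frac{cz}\phi,\qquad F_\pm-\Phi\to0. \tag{6.3}$$

Let $\chi=\chi(z)$ be a smooth cut-off function with $0\le\chi\le1$ and $\chi=1$ near the tip. We take its support so small that $\mp\phi\Delta F_\pm\ge1/4$ and $\partial_nF_\pm\ge1/4$ there.

Since $z^2/\phi$ is bounded, we have $|F_\pm|\le c|\log z|$, $\chi F_\pm\in V$ and $\chi\Delta F_\pm\in L_1(\Omega)$. Moreover $\varepsilon^{-1}\int_{\{z<2\varepsilon\}}|\nabla F_\pm|\to0$. Green's formula for $F_\pm$ and a bounded test function in $V$ therefore has no contribution from the tip.

(ii) For bounded $f\in V$, use the test function $(\chi f)^2$. Young's inequality and (6.3) give
$$\frac14\int_\Gamma(\chi f)^2\le\int_\Omega\big\{(\chi f)^2\Delta F_++2\chi f\,\nabla(\chi f)\cdot\nabla F_+\big\}\le c\,\sup_{\operatorname{supp}\chi}\frac{z^2}\phi\int_\Omega|\nabla(\chi f)|^2,$$
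with $c$ independent of $\chi$. The function $(1-\chi)f$ is supported in a Lipschitz domain, where (2.2) holds for every $\sigma$. So $\sigma_2>0$. If $\alpha=\infty$, shrinking the support of $\chi$ gives $\sigma_2=\infty$.

(iii) Let $\sigma>0$ and take $\Phi=-\int_0^zv$. Then $F_+\to0$ at the tip, so we may assume $|12\sigma\chi F_+|\le1/2$. Set
$$W=2+12\sigma\chi F_++\Theta .$$
Here $\Theta$ is smooth, vanishes near the tip, and satisfies $|\Theta|\le1/2$. Its normal derivative is nonnegative, and so large away from the tip that $\partial_nW\ge3\sigma$ on $\Gamma\setminus\{0\}$. Such a function exists because $\Gamma\setminus\{0\}$ is smooth. Then $1\le W\le3$, and $\Delta W$ is bounded above. Thus (2.3) holds for large $\mu$.

(iv) Take $\Phi=\int_z^{z_1}v$. Then $F=\chi F_-$ tends to $+\infty$ at the tip. Suppose that $W$ satisfies (2.3) with $\sigma>0$. In the weak sense,
$$-\Delta W+(\mu+1)W\ge1,\qquad\partial_nW\ge\sigma .$$
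By (6.3) and $\phi|\log z|\to0$, both $-\Delta F+(\mu+1)F$ and $\partial_nF$ are bounded above. For large $C$, testing with truncations of $(F-CW)_+$ gives $F\le CW$. This contradicts the boundedness of $W$. □

*Remark.* For $\gamma\ge2$, the operator $K_1$ maps no $L_\rho$ continuously into $L_{\rho'}$ with $\rho'>\rho\ge2$. To see this, let $g$ be the indicator function of $\Sigma\cap\{z<\varepsilon\}$, and put $S=\|g\|_1\le c\varepsilon$. Test (2.4) with $\zeta(t)f_\varepsilon$, where $0\le\zeta\in C_c^\infty(0,T)$ is fixed and nonzero. With the energy estimate and (6.2), this gives
$$S^2\le c\,\|f_\varepsilon\|_V^2\,\langle g,K_1g\rangle\le c\,S\,\big(1+\phi(\varepsilon)/\varepsilon^2\big)\langle g,K_1g\rangle .$$
A gain of integrability would imply $\langle g,K_1g\rangle\le cS^{1+1/\rho-1/\rho'}$. This is impossible, because $\phi(\varepsilon)/\varepsilon^2$ grows more slowly than any negative power of $\varepsilon$. The bootstrapping argument of [15] is thus unavailable on these domains.

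## 7 Quadratic convergence of the SQP method

**Theorem 7.1** *Assume either that $\sigma_\infty=\infty$, or that $b$ is dissipative and $\Omega$ is a cusp domain with $(\sqrt\phi)'\to0$. Let $(x_0,u_0,p_0)$ be stationary and satisfy (SSC). Then (3.5) holds in an $L_\infty$-neighbourhood of $(x_0,p_0)$.*

*Write $e_k=\|x_k-x_0\|_\infty+\|p_k-p_0\|_\infty$. If $e_1$ is sufficiently small, the SQP sequence is uniquely defined, and*
$$e_k\le\nu^{-1}(\nu e_1)^{2^{k-1}},\qquad\|u_k-u_0\|_\infty\le e_k\qquad(k\ge2).$$

**Proof.** Near $(x_0,p_0)$, the coefficients (3.2) satisfy the hypotheses of Theorem 4.4 with a fixed $L$ and with $\delta/2$. By section 2, $K$ and $K^*$ are uniformly bounded in $L_\infty$. The assumptions on $b$ give
$$|R_1|+|R_2|\le c\,(\|X\|_\infty+\|Y\|_\infty)^2,$$
so the same bound holds for $d$ in (3.4). Theorem 4.4 estimates $\bar U$ and $\bar Y$, and (3.3) then estimates $\bar X$. This proves (3.5). The last assertion follows by induction. □

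**Theorem 7.2** *Property (QC) implies $\sigma_\infty=\sigma_2$. If the trace operator from $H^1(\Omega)$ to $L_2(\Gamma)$ is compact, the following statements are equivalent:*

*(i) $\Omega$ has property (QC);*

*(ii) (SSC) implies (3.5) for all data, without any sign condition on $b'$;*

*(iii) $\sigma_\infty=\infty$.*

**Proof.** The first assertion follows from Theorem 5.3. If the trace is compact, then $\sigma_2=\infty$ by Lemma 2.2, so (i) implies (iii). Theorem 7.1 shows that (iii) implies (ii), and (i) is a special case of (ii). □

**Theorem 7.3** *Let $\Omega$ be a cusp domain satisfying (6.1). The following statements are equivalent:*

*(i) $\Omega$ has property (QC);*

*(ii) $\sigma_\infty=\sigma_2$;*

*(iii) $\phi(z)/z^2\to0$ or $\int_0z\,dz/\phi(z)<\infty$.*

**Proof.** If $\alpha=0$, then
$$(\sqrt\phi)'=\frac12\cdot\frac{z\phi'}{\phi}\cdot\frac{\sqrt\phi}{z}\to0 .$$
In this case, and also if $I_\phi<\infty$, statements (i) and (ii) hold by Lemma 6.1 and Theorem 7.1. In the remaining case, Lemma 6.1 gives $\sigma_\infty=0<\sigma_2$, and (QC) fails by Theorem 5.3. □

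For $\phi(z)=z^\gamma|\log z|^\theta$, in every dimension $n\ge2$, the result reads as follows.

| Profile | Trace $H^1(\Omega)\to L_2(\Gamma)$ | (QC) |
|---|---|---|
| $1<\gamma<2$, or $\gamma=2$ and $\theta>1$ | compact | holds |
| $\gamma=2$, $0<\theta\le1$ | compact | fails |
| $\gamma=2$, $\theta=0$ | bounded | fails |
| $\gamma>2$, or $\gamma=2$ and $\theta<0$ | unbounded | holds |

For other domains with noncompact trace we have shown that $\sigma_\infty=\sigma_2$ is necessary. We do not claim that it is sufficient there.
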